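# Bounded Parameter Markov Decision Processes with Lipschitz Constraints: Blackwell Optimality for Almost All Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded parameter Markov Decision Process confines each transition probability to an interval. Tewari and Bartlett showed that such a model has Blackwell optimal policies, and that value iteration with a growing discount factor converges to the optimal average reward. Existence is now known for uncertainty sets definable in an o-minimal structure, and it is known to fail for general compact convex sets.

We show that failure is exceptional. On top of any definable constraints, we allow bounds on arbitrary Lipschitz functions of the transition probabilities. For almost every value of the bounds, both the optimistic and the pessimistic criterion admit Blackwell optimal policies. We assume no convexity, smoothness or chain structure. If the bounds are drawn uniformly at random, the set of optimal policies changes a finite expected number of times over the whole range of discount factors. If the definable constraints are semi-algebraic, value iteration converges at a polynomial rate for almost all bounds. This holds even for constraints that couple the actions, where the iteration can otherwise fail to converge.

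## 1 Introduction

The transition probabilities of a Markov Decision Process (MDP) usually come from data or from a simplification of a larger system, so one knows only a set that contains them. In the bounded parameter MDPs (BMDPs) of Givan, Leach and Dean [2], this set is described by intervals. A policy is judged by the best MDP in the set (the optimistic criterion) or by the worst one (the pessimistic criterion, as in robust control [3,4]).

A policy is Blackwell optimal if it is optimal for every discount factor close enough to 1. Tewari and Bartlett [1] proved that BMDPs have such policies under both criteria, and deduced that a simple iteration converges to the optimal average reward. They asked what happens when intervals give way to other metrics or to richer constraints, and noted that existence extends to semi-algebraic ones.

Later work treated factored uncertainty [5] and unichain models with a unique average optimal policy [6]. The most general existence theorem we know is due to Grand-Clément, Petrik and Vieille [7]. It requires all uncertainty sets to be definable in an o-minimal structure. The same paper gives compact convex sets with no Blackwell optimal policy. Definability excludes, for instance, a planar convex set with infinitely many corners, so even balls of a general norm are not covered.

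Here we consider constraints of the form
$$l\le f(q)\le u ,$$
where $q$ is a transition vector and $f$ is *any Lipschitz function*. They may be added to arbitrary definable constraints. We prove that Blackwell optimal policies exist for every reward function and almost every choice of the bounds $l,u$. With no added constraints, this is the existence theorem of [7]. It also covers balls of arbitrary norms with almost any radii, and almost every enlargement of arbitrary compact sets. The result is quantitative. We bound the expected number of changes of the optimal policies, and the probability of a change near discount factor 1. The bounds depend on the functions $f$ only through their Lipschitz constants.

The same estimate strengthens the convergence theorem of [1]. When each state-action pair has its own compact set, convergence is known [7,8], but it need not occur at any polynomial rate. We obtain a polynomial rate for almost all bounds when the definable constraints are semi-algebraic. When constraints couple the actions at a state [9], the model is a concurrent stochastic game. Convergence is then known for definable data [10], while compact games in general need not have a limit value [11,12]. We prove convergence, and existence of the uniform value, for almost all bounds.

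The proof exchanges the roles of bounds and values. Given the values, each bound can be recovered as the minimum of a Lipschitz function over a definable set. We show that the Jacobian of any map of this kind is dominated by one fixed integrable function. This step adapts the talweg argument of Kurdyka [13] to several parameters. The closest earlier statement is the one-parameter theorem of Daniilidis and Drusvyatskiy on moving definable sets [14, Theorem 4.4].

Section 2 describes the model and collects the known facts we use. Section 3 proves the existence theorem, and Section 4 treats the algorithm. The appendix contains the proofs of two auxiliary lemmas and four examples that show the limits of the results.

## 2 Preliminaries

Let $S$ and $A$ be finite sets of states and actions, and let $\Delta$ be the set of probability vectors on $S$. A move from $i$ to $j$ under action $a$ earns $R(i,a,j)\in[0,1]$. A policy is a map $\mu:S\to A$. Given non-empty compact sets $\mathcal C_{i,a}\subseteq\Delta$, let $\mathcal M$ be the family of MDPs whose transition vector at each pair $(i,a)$ lies in $\mathcal C_{i,a}$.

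For $\alpha\in[0,1)$, let $V_{\alpha,\mu,M}(i)$ be $1-\alpha$ times the expected $\alpha$-discounted reward of $\mu$ in $M$ from state $i$. Set
$$V^{\rm opt}_{\alpha,\mu}(i):=\sup_{M\in\mathcal M}V_{\alpha,\mu,M}(i),\qquad V^{\rm pes}_{\alpha,\mu}(i):=\inf_{M\in\mathcal M}V_{\alpha,\mu,M}(i).$$
Define $V^{\rm opt}_\mu$ and $V^{\rm pes}_\mu$ in the same way from the long run average reward. Statements without a superscript apply to both criteria. The optimal value functions are $\mathbf V_\alpha:=\max_\mu V_{\alpha,\mu}$ and $\mathbf V:=\max_\mu V_\mu$. A policy is *$\alpha$-optimal* if $V_{\alpha,\mu}=\mathbf V_\alpha$. It is *Blackwell optimal* if this holds for all $\alpha$ in some interval $(\alpha_0,1)$.

Write
$$\Gamma_\alpha(i,a,q,V):=\sum_j q_j\big((1-\alpha)R(i,a,j)+\alpha V(j)\big),$$
$$(T^{\rm opt}_\alpha V)(i):=\max_a\max_{q\in\mathcal C_{i,a}}\Gamma_\alpha(i,a,q,V),\qquad (T^{\rm pes}_\alpha V)(i):=\max_a\min_{q\in\mathcal C_{i,a}}\Gamma_\alpha(i,a,q,V).$$
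Both operators are $\alpha$-contractions for $\|\cdot\|_\infty$. Let $Q_\alpha(i,a)$ be the inner optimum over $q$ at $V=\mathbf V_\alpha$.

**Theorem 1 (known).**

*(a) The fixed point of $T_\alpha$ is $\mathbf V_\alpha$. A policy $\mu$ is $\alpha$-optimal if and only if $Q_\alpha(i,\mu(i))=\max_aQ_\alpha(i,a)$ for all $i$.*

*(b) As $\alpha\to1$, we have $V_{\alpha,\mu}\to V_\mu$ for every $\mu$, and hence $\mathbf V_\alpha\to\mathbf V$.*

Part (a) is standard [3,4], and its proof in the appendix of [1] uses only compactness. The pessimistic case of (b) is [7, Lemmas 4.7 and 4.8]. The optimistic case follows by applying the statement for a fixed policy to the rewards $1-R$. By (b), Blackwell optimal policies are also optimal for the average reward.

We will use two elementary facts repeatedly. First, if $T$ is an $\alpha$-contraction with fixed point $y^*$, then for every $y$,
$$\|y^*-y\|_\infty\le\frac{\|Ty-y\|_\infty}{1-\alpha}.\tag{1}$$
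Second, the total variation $\operatorname{Var}_I$ of a function on an interval $I$ is lower semicontinuous under pointwise convergence.

Fix an o-minimal structure on the real field, and call its sets and maps *definable*. The reader may take this word to mean semi-algebraic throughout. A family of sets $E_c$ is definable if $\{(c,x):x\in E_c\}$ is definable, and likewise for families of maps. We need the following standard properties [15,16].

- **(O1)** Semi-algebraic sets are definable. So is every set described by a first-order formula in definable sets and real constants. Definable sets are Borel.
- **(O2)** A definable function of one variable is $C^1$ and monotone on each of finitely many open intervals that cover its domain up to a finite set. In particular, if it is bounded then it has one-sided limits.
- **(O3)** A definable map on $U\subseteq\mathbb R^d$ is $C^1$ on a definable open subset $U'$ of $\mathbb R^d$, where $U'\subseteq U$ and $U\setminus U'$ is Lebesgue null. A definable map between subsets of $\mathbb R^d$ sends definable null sets to null sets.
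- **(O4)** One can select a point from each member of a definable family of non-empty sets, definably in the parameter.
- **(O5)** The members of a definable family have a uniformly bounded number of connected components.

The structure is *polynomially bounded* if every definable function of one variable grows at most polynomially at infinity. The semi-algebraic structure is an example. In such a structure we also have the following.

- **(O6)** If $\phi:(0,1]\to[0,1]$ is definable and tends to $0$ at $0$, then $\phi(s)\le Cs^\theta$ for some $C,\theta>0$.

We write $|\cdot|$ for the Euclidean norm. For a definable map $\zeta$ between subsets of $\mathbb R^d$, let $J\zeta$ be the absolute value of its Jacobian determinant, which exists almost everywhere. For $E\subseteq[0,1]^d$, let $\operatorname{wd}(E)$ be the supremum of the side lengths of closed axis-parallel cubes contained in $E$, with $\operatorname{wd}(\emptyset)=0$. The next two lemmas are routine, and their proofs are in the appendix.

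**Lemma 2.** *For every definable family of maps $\zeta_c:\mathbb R^d\to[0,1]^d$ there is a constant $B$ such that, for all $c$ and all definable $X\subseteq\mathbb R^d$,*
$$\operatorname{vol}\zeta_c(X)\le\int_XJ\zeta_c\le B\operatorname{vol}\zeta_c(X)\le B .$$

**Lemma 3.** *For every definable family of sets $E_c\subseteq[0,1]^d$ there is a constant $B'$ such that, for all $c$,*
$$\operatorname{wd}(E_c)^d\le\operatorname{vol}E_c\le B'\operatorname{wd}(E_c).$$

We can now specify the uncertainty sets. For each pair $(i,a)$, let $\mathcal D_{i,a}\subseteq\Delta$ be non-empty, compact and definable. It could be $\Delta$, a face of $\Delta$, or the interval set of a BMDP. Let $f_{i,a}:\mathcal D_{i,a}\to\mathbb R$ be any $L_{i,a}$-Lipschitz function, where $L_{i,a}\ge1$. For a vector of bounds $\rho$, set
$$\mathcal C_{i,a}:=\{q\in\mathcal D_{i,a}:f_{i,a}(q)\le\rho_{i,a}\},\qquad \Lambda:=\prod_{i,a}L_{i,a}.\tag{2}$$

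We normalize so that $\min f_{i,a}\le0$ and $\rho\in[0,1]^{S\times A}$. Any box of bounds that give non-empty sets takes this form after shifting and rescaling the functions $f_{i,a}$. The symbol $\mathbb E$ denotes the average over $\rho$ in the unit cube. Our proofs bound each averaged quantity by a Borel function, so $\mathbb E$ may be read as an upper integral.

## 3 Existence of Blackwell Optimal Policies for Almost All Bounds

Call $\alpha\in[0,1)$ a *switching point* if the set of optimal policies is not constant on any neighbourhood of $\alpha$ in $[0,1)$.

**Theorem 4.** *Consider the sets (2) under either criterion. There is a constant $C$, which depends on $R$ and the sets $\mathcal D_{i,a}$ but not on the functions $f_{i,a}$, such that*
$$\mathbb E\big[\text{number of switching points in }[0,1)\big]\le C\Lambda .$$
*In particular, a Blackwell optimal policy exists for almost every $\rho$.*

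*If the structure is polynomially bounded, there are $C,\theta>0$, again independent of the $f_{i,a}$, such that for all $s\in(0,1]$,*
$$\mathbb E\big[\text{number of switching points in }(1-s,1)\big]\le C\Lambda s^\theta .$$
*Thus, with probability at least $1-C\Lambda s^\theta$, a policy that is optimal for one discount factor in $(1-s,1)$ is optimal for all of them.*

**Corollary 5.** *Let each $\mathcal C_{i,a}$ be cut out of $\mathcal D_{i,a}$ by finitely many constraints $f(q)\le u$ or $f(q)\ge l$, possibly none, with Lipschitz functions $f$. For Lebesgue almost every vector of bounds that makes all the sets non-empty, both criteria have finitely many switching points and admit Blackwell optimal policies.*

Norm balls correspond to $f(q)=\|q-p\|$. Enlargements of a compact set correspond to taking for $f$ the distance to that set.

The proof rests on two lemmas. In the first, the point is that the maps $\zeta^\nu_c$ are chosen before the Lipschitz functions.

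**Lemma 6.** *Let $K_1(c,t),\dots,K_d(c,t)\subseteq[0,1]^N$ be definable families indexed by a parameter $c$ and by $t\in\mathbb R^d$. There are finitely many definable families of maps $\zeta_c^\nu:\mathbb R^d\to[0,1]^d$ with the following property.*

*Fix $c$, and let $F_k$ be $L_k$-Lipschitz on $\bigcup_tK_k(c,t)$, with $L_k>0$. Let $\Psi:U\to\mathbb R^d$ be a definable map on $U\subseteq\mathbb R^d$ such that*
$$\Psi_k(t)=\min_{z\in K_k(c,t)}F_k(z)\qquad(t\in U,\ 1\le k\le d),$$
*where the minima are attained. Then, almost everywhere on $U$,*
$$J\Psi\le L_1\cdots L_d\sum_\nu J\zeta^\nu_c\cdot 2 .$$

*Proof.* For $z\in K_k(c,t)$, let $\Omega_k(c,t,z)$ be the set of $\omega\in\mathbb R^d$ with the following property: for every $\epsilon>0$, all $t'$ close enough to $t$ and all $z'\in K_k(c,t')$ satisfy
$$\omega^T(t'-t)\le|z'-z|+\epsilon|t'-t| .$$
These sets contain $0$, and they form a definable family by (O1). Let $P_c$ be the set of $t$ at which every $K_k(c,t)$ is non-empty. On $P_c$ define
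$$G_c(t):=\sup\big\{|\det(\omega_1,\dots,\omega_d)| : z_k\in K_k(c,t),\ \omega_k\in\Omega_k(c,t,z_k)\text{ for all }k\big\}\in[0,\infty].$$
This function is definable in $(c,t)$ and does not involve the $F_k$.

*Step 1: $G_c$ dominates $J\Psi$.* By (O3), almost every $t\in U$ is an interior point of $U$ at which $\Psi$ is differentiable. Take such a $t$, and let $z_k$ attain the minimum $\Psi_k(t)$. For $t'$ near $t$ and $z'\in K_k(c,t')$,
$$\Psi_k(t')-\Psi_k(t)\le F_k(z')-F_k(z_k)\le L_k|z'-z_k| .$$
Hence $\nabla\Psi_k(t)/L_k\in\Omega_k(c,t,z_k)$, and so
$$J\Psi(t)\le L_1\cdots L_d\,G_c(t).\tag{3}$$

*Step 2: a bound along any definable selection.* Let $P\subseteq P_c$ be definable. Suppose that $z_k(t)\in K_k(c,t)$ are definable maps on $P$, and that $\omega_k(t)\in\Omega_k(c,t,z_k(t))$. Extend each $z_k$ by zero outside $P$. For $\nu\in\{1,\dots,N\}^d$, define the map
$$z^\nu:=(z_{1,\nu_1},\dots,z_{d,\nu_d}):\mathbb R^d\to[0,1]^d,$$
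which takes one coordinate from each $z_k$. We claim that, almost everywhere on $P$,
$$|\det(\omega_1(t),\dots,\omega_d(t))|\le\sum_\nu Jz^\nu(t).\tag{4}$$

Let $t$ be an interior point of $P$ at which all $z_k$ are differentiable. In the definition of $\Omega_k$, take $t'=t+hv$ and $z'=z_k(t')$, and let $h\downarrow0$. This gives
$$\omega_k(t)^Tv\le|Dz_k(t)\,v|\qquad\text{for all }v\in\mathbb R^d .$$
The right side is the support function of the compact convex set $\{Dz_k(t)^Tb:|b|\le1\}$, so $\omega_k(t)$ belongs to that set. Thus $\omega_k(t)=\sum_jb_{k,j}\nabla z_{k,j}(t)$ with $|b_{k,j}|\le1$. Expanding the determinant by multilinearity proves (4).

*Step 3: $G_c$ is finite almost everywhere.* For $H\ge1$, use (O4) to select $z_k$ and $\omega_k$, definably in $(c,H,t)$, such that on $P_c$
$$|\det(\omega_1,\dots,\omega_d)|\ge\min\{G_c(t)/2,\,H\}.$$
Apply (4), and then Lemma 2 with parameter $(c,H)$. It follows that $\int_{P_c}\min\{G_c/2,H\}$ is bounded independently of $H$. Therefore the set where $G_c=\infty$ is null for every $c$.

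*Step 4: the maps $\zeta^\nu_c$.* On the set where $G_c$ is finite, select $z_k$ and $\omega_k$, definably in $(c,t)$, with $|\det(\omega_1,\dots,\omega_d)|\ge G_c/2$. Let $\zeta_c^\nu$ be the resulting maps $z^\nu$. By (4) and Step 3, $G_c\le2\sum_\nu J\zeta_c^\nu$ almost everywhere on $P_c$. Together with (3), this proves the lemma. ∎

The second lemma concerns a general system of Bellman equations, so that it can be reused in Section 4. For $k=1,\dots,m$, suppose we are given:

- a non-empty compact definable set $\mathcal D_k\subseteq[0,1]^N$;
- a continuous definable function $g_k:[0,1)\times\mathcal D_k\times\mathbb R^m\to\mathbb R$ with $|g_k(\alpha,x,y)-g_k(\alpha,x,y')|\le\alpha\|y-y'\|_\infty$;
- an $L_k$-Lipschitz function $f_k:\mathcal D_k\to\mathbb R$ with $L_k\ge1$ and $\min f_k\le0$.

For $\rho\in[0,1]^m$, let $y(\alpha,\rho)$ be the solution of
$$y_k=\min\{g_k(\alpha,x,y):x\in\mathcal D_k,\ f_k(x)\le\rho_k\}\qquad(1\le k\le m).\tag{5}$$
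The right side is an $\alpha$-contraction in $y$, so the solution exists and is unique. It is continuous in $\alpha$ by (1). It is Borel in $\rho$, because the right side is lower semicontinuous in $(\rho,y)$ and its iterates converge to the solution.

**Lemma 7.** *Let $\Phi_\delta:\mathbb R^m\to[0,1]$, $\delta\in(0,1]$, be a definable family of continuous functions, and let $\Phi_0$ be its pointwise limit as $\delta\downarrow0$. Put $\varphi_\rho(\alpha):=\Phi_0(y(\alpha,\rho))$ and $\Lambda:=\prod_kL_k$. Then*
$$\mathbb E\operatorname{Var}_{[0,1)}\varphi_\rho\le C\Lambda .$$
*If the structure is polynomially bounded, then also*
$$\mathbb E\operatorname{Var}_{[1-s,1)}\varphi_\rho\le C\Lambda s^\theta\qquad(0<s\le1).$$
*The constants $C,\theta>0$ do not depend on the functions $f_k$.*

*Proof.* Let $d:=m+1$. For $c=(\delta,\eta)\in(0,1]^2$ and $t=(\alpha,y)\in[0,1)\times\mathbb R^m$, define subsets of $[0,1]^{N+1}$ by
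$$K_0(c,t):=\{(0,\dots,0,\Phi_\delta(y))\},$$
$$K_k(c,t):=\{(x,r)\in\mathcal D_k\times[0,1]:g_k(\alpha,x,y)-\eta r\le y_k\}\qquad(1\le k\le m).$$
For other $t$, let these sets be empty. They do not involve the $f_k$. Let $\zeta_c^\nu$ be the maps that Lemma 6 provides for these $d$ families. For an interval $I\subseteq[0,1)$, put
$$H_c(I):=2\sum_\nu\int_{I\times\mathbb R^m}J\zeta_c^\nu .$$
By Lemma 2, $H_c([0,1))$ is bounded by a constant independent of $c$.

*Step 1: a perturbed system with definable constraints.* Assume in this step that the $f_k$ are definable. Fix $c=(\delta,\eta)$, and let $y^\eta(\alpha,\rho)$ solve
$$y_k=\min\{g_k(\alpha,x,y):x\in\mathcal D_k,\ f_k(x)\le\rho_k\}-\eta\rho_k\qquad(1\le k\le m).\tag{6}$$
The extra term lets us recover $\rho_k$ from $y$ even when the constraint is slack. The solution is definable in $(\alpha,\rho)$ and continuous in $\alpha$. Set
$$Y(\alpha,\rho):=(\alpha,y^\eta(\alpha,\rho)),\qquad F_k(x,r):=\max\{f_k(x),r\}.$$
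The function $F_k$ is $L_k$-Lipschitz. We claim that at $t=Y(\alpha,\rho)$,
$$\rho_k=\min_{(x,r)\in K_k(c,t)}F_k(x,r).\tag{7}$$
If $x$ attains the minimum in (6), then $(x,\rho_k)\in K_k(c,t)$ and $F_k(x,\rho_k)=\rho_k$. Conversely, suppose some $(x,r)\in K_k(c,t)$ had $F_k(x,r)<\rho_k$. Then $x$ would be feasible in (6) and $r<\rho_k$, which gives the contradiction
$$y_k\le g_k(\alpha,x,y)-\eta\rho_k<g_k(\alpha,x,y)-\eta r\le y_k .$$

By (7), $Y$ is injective. Let $U:=Y(I\times[0,1]^m)\subseteq I\times\mathbb R^m$, and define the definable map $\Psi:U\to\mathbb R^d$ by
$$\Psi(Y(\alpha,\rho))=(\psi(\alpha,\rho),\rho),\qquad\text{where }\psi(\alpha,\rho):=\Phi_\delta(y^\eta(\alpha,\rho)).$$
With $F_0(x,r):=r$, equation (7) shows that $\Psi$ has the form required by Lemma 6.

The map $Y^{-1}$ is definable, so it sends the null set excluded by (O3) for $\Psi$ to a null set. Hence the chain rule applies to $\Psi\circ Y$ at almost every $(\alpha,\rho)$. It gives
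$$|\partial_\alpha\psi|=J(\Psi\circ Y)=(J\Psi\circ Y)\,JY .$$
For each $\rho$, the function $\psi(\cdot,\rho)$ is continuous and definable. By (O2), its variation is the integral of $|\partial_\alpha\psi|$. Tonelli's theorem, the change of variables $t=Y(\alpha,\rho)$ and Lemma 6 now yield
$$\mathbb E\operatorname{Var}_I\Phi_\delta(y^\eta(\cdot,\rho))=\int_{I\times[0,1]^m}|\partial_\alpha\psi|\le\int_UJ\Psi\le\Lambda H_{(\delta,\eta)}(I).\tag{8}$$

*Step 2: general Lipschitz constraints.* Let $x_1,x_2,\dots$ be a dense sequence in $\mathcal D_k$, and put
$$f_k^{(n)}(x):=\max_{l\le n}\big(f_k(x_l)-L_k|x-x_l|\big).$$
These functions are definable and $L_k$-Lipschitz, and they increase to $f_k$ on $\mathcal D_k$. For every $\rho_k$, the compact sets $\{f_k^{(n)}\le\rho_k\}$ therefore decrease to $\{f_k\le\rho_k\}$. The minimum of a continuous function over them converges to its minimum over the intersection.

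Let $y^{(n)}$ solve (6) with the functions $f_k^{(n)}$ and with $\eta=1/n$. By (1), $y^{(n)}(\alpha,\rho)\to y(\alpha,\rho)$ for all $\alpha$ and $\rho$. Lower semicontinuity of the variation, Fatou's lemma and (8) give
$$\mathbb E\operatorname{Var}_I\Phi_\delta(y(\cdot,\rho))\le\Lambda\liminf_{n\to\infty}H_{(\delta,1/n)}(I).$$
The variation on the left is Borel in $\rho$, because the variation of a continuous function is a supremum over rational partitions. Define the Borel function
$$W_I(\rho):=\liminf_{p\to\infty}\operatorname{Var}_I\Phi_{1/p}(y(\cdot,\rho)),$$
where $p$ runs through the integers. Using lower semicontinuity and Fatou's lemma again, we obtain
$$\operatorname{Var}_I\varphi_\rho\le W_I(\rho),\qquad \mathbb E\,W_I\le\Lambda\liminf_{p\to\infty}\liminf_{n\to\infty}H_{(1/p,1/n)}(I).\tag{9}$$
The choice $I=[0,1)$ proves the first assertion.

*Step 3: the rate.* For $s\in(0,1]$, let $I_s:=[1-s,1-s/2]$, and put
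$$w_\nu(c,s):=\operatorname{wd}\big(\zeta_c^\nu(I_s\times\mathbb R^m)\big),\qquad \phi_\nu(s):=\lim_{\delta\downarrow0}\lim_{\eta\downarrow0}w_\nu((\delta,\eta),s).$$
The function $w_\nu$ is definable with values in $[0,1]$. Hence the limits exist by (O2), and $\phi_\nu$ is definable by (O1).

The intervals $I_{2^{-l}}$ have disjoint interiors. So the lower bounds in Lemmas 2 and 3 give, for every $c$,
$$\sum_{l\ge0}w_\nu(c,2^{-l})^d\le\int_{\mathbb R^d}J\zeta_c^\nu\le B .$$
Passing to the limit in each partial sum shows that $\sum_l\phi_\nu(2^{-l})^d\le B$. The limit of $\phi_\nu$ at $0$, which exists by (O2), must therefore be zero. By (O6), there are $C_1,\theta>0$ with $\phi_\nu(s)\le C_1s^\theta$ for all $\nu$ and $s$.

The upper bounds in Lemmas 2 and 3 give $H_c(I_s)\le C_2\sum_\nu w_\nu(c,s)$, with $C_2$ independent of $c$ and $s$. By (9), $\mathbb E\,W_{I_s}\le C_3\Lambda s^\theta$. Finally,
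$$\operatorname{Var}_{[1-s,1)}\varphi_\rho=\sum_{l\ge0}\operatorname{Var}_{I_{s2^{-l}}}\varphi_\rho\le\sum_{l\ge0}W_{I_{s2^{-l}}}(\rho).$$
Taking expectations and summing the geometric series proves the second assertion. ∎

*Proof (of Theorem 4).* Index the system (5) by the pairs $k=(i,a)$, and write $V_y(j):=\max_by_{j,b}$. For the pessimistic criterion, take
$$g_{i,a}(\alpha,q,y):=\Gamma_\alpha(i,a,q,V_y).$$
By Theorem 1(a), the solution is $y=Q_\alpha$. For the optimistic criterion, take $g_{i,a}(\alpha,q,y):=-\Gamma_\alpha(i,a,q,V_{-y})$. The solution is then $y=-Q_\alpha$.

Fix a pair $(i,a)$. Writing $Q=\pm y$ according to the criterion, apply Lemma 7 to
$$\Phi_\delta(y):=\min\Big\{1,\ \frac{\max_bQ(i,b)-Q(i,a)}{\delta}\Big\}.$$
Then $\varphi_\rho(\alpha)$ is $0$ if $a$ maximizes $Q_\alpha(i,\cdot)$, and $1$ otherwise.

By Theorem 1(a), every switching point is a discontinuity of this function for some pair $(i,a)$. A $\{0,1\}$-valued function has variation at least $1$ on every neighbourhood of a discontinuity, so its variation bounds its number of discontinuities. Summing Lemma 7 over $(i,a)$ proves both estimates. On an interval $(1-s,1)$ with no switching point, the non-empty set of optimal policies is locally constant and hence constant. This gives the remaining assertions. ∎

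*Proof (of Corollary 5).* Rewrite $f\ge l$ as $-f\le-l$. Give each unconstrained pair the dummy constraint $0\le b$, on which nothing depends. If a pair has constraints $f_1\le b_1,\dots,f_r\le b_r$, make the linear change of variables $\rho=b_1$ and $\beta_j=b_j-b_1$. The constraints become the single Lipschitz constraint
$$\max_j(f_j-\beta_j)\le\rho .$$

Fix all the differences $\beta_j$. The admissible vectors $\rho$ form a translated orthant, which is a countable union of unit cubes. On each cube, the functions $W_{[0,1)}$ used in the proof of Theorem 4 are finite almost everywhere, by (9). These functions are Borel in the full vector of bounds, for the reason given after (5). Fubini's theorem completes the proof. ∎

The same proofs cover constraints $f(q)=\tilde f(q,\chi(q))$ with $\tilde f$ Lipschitz and $\chi$ continuous and definable. One takes for $\mathcal D_k$ in (5) the graph of $\chi$, rescaled into the unit cube. For example, $f$ can be an arbitrary norm of $\sqrt q-\sqrt p$.

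Three limits of Theorem 4 are shown in the appendix. The exceptional bounds can fill part of a hyperplane, even for norm balls, so a single common radius is not enough (Example 1). The expected number of switching points can be infinite for a constraint that is Hölder of every order below 1 (Example 2). Finally, for intervals, [1] also finds one MDP that is extremal for all $\alpha$ near 1. That part of their theorem already fails for a disc (Example 2).

## 4 Convergence to the Optimal Value Functions

### 4.1 Optimistic and Pessimistic Value Functions

Algorithm 1 is the iteration of [1], with $T_\alpha$ standing for either operator. For general compact sets, its error after $n$ steps can be as large as a constant times $1/\log n$ (Example 3). For almost all bounds, the error decays polynomially.

---
**Algorithm 1.** Value iteration with a growing discount factor [1]

$V^{(0)}\leftarrow\mathbf 0$
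**for** $n=0,1,\dots$ **do**
  $\alpha_n\leftarrow\frac{n+1}{n+2}$
  $V^{(n+1)}\leftarrow T_{\alpha_n}V^{(n)}$
**end for**

---

**Theorem 8.** *Consider the sets (2) under either criterion, and suppose the structure is polynomially bounded. There are $C,\theta>0$, independent of the functions $f_{i,a}$, such that*
$$\mathbb E\Big[\sup_{n\ge0}\,(n+1)^\theta\,\|V^{(n)}-\mathbf V\|_\infty\Big]\le C\Lambda.\tag{10}$$
*In particular, the error is $O(n^{-\theta})$ both in expectation and for almost every $\rho$.*

The next lemma connects the error with Lemma 7. It is the recursion of [1, Lemma 7], in the bounded variation form due to Neyman [17].

**Lemma 9.** *Let $T_\alpha$ be $\alpha$-contractions with fixed points $\mathbf V_\alpha\in[0,1]^S$, and put $\tau_n:=\sum_i\operatorname{Var}_{[\alpha_n,1)}\big(\alpha\mapsto\mathbf V_\alpha(i)\big)$. If $\tau_0<\infty$, then $\mathbf V_\alpha$ has a limit $\mathbf V$ as $\alpha\to1$, and*
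$$\|V^{(n)}-\mathbf V\|_\infty\le\tau_n+\frac{1+2\sum_{l<n}\tau_l}{n+1}\longrightarrow0 .$$

*Proof.* Finite variation implies that the limit exists, that $\|\mathbf V_{\alpha_n}-\mathbf V\|_\infty\le\tau_n$, and that $\tau_n\to0$. Put
$$e_n:=\|V^{(n)}-\mathbf V_{\alpha_n}\|_\infty,\qquad d_n:=\|\mathbf V_{\alpha_{n+1}}-\mathbf V_{\alpha_n}\|_\infty .$$
Contraction gives $e_{n+1}\le\alpha_ne_n+d_n$, that is, $(n+2)e_{n+1}\le(n+1)e_n+(n+2)d_n$. Since $e_0\le1$ and $\sum_{j\ge l}d_j\le\tau_l$,
$$(n+1)e_n\le1+2\sum_{j<n}(j+1)d_j\le1+2\sum_{l<n}\tau_l .$$
The triangle inequality completes the proof. ∎

*Proof (of Theorem 8).* Use the system from the proof of Theorem 4. For each state $i$, apply Lemma 7 with $\Phi_\delta(y)$ equal to $\max_aQ(i,a)$ truncated to $[0,1]$, for all $\delta$. Then $\varphi_\rho(\alpha)=\mathbf V_\alpha(i)$. Let $\theta_0\le1$ be an exponent that is valid for all $i$, and put $\theta:=\theta_0/2$. Define
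$$Z(\rho):=\sum_{r\ge0}2^{r\theta}\sum_i\operatorname{Var}_{[1-2^{-r},1)}\big(\alpha\mapsto\mathbf V_\alpha(i)\big).$$
By Lemma 7, $\mathbb EZ\le C'\Lambda$ for a constant $C'$ independent of the $f_{i,a}$.

Choosing $r$ with $2^r\le n+2<2^{r+1}$ shows that $\tau_n\le2Z(n+2)^{-\theta}$. Since $\theta\le1/2$, we also have $\sum_{l<n}(l+2)^{-\theta}\le2(n+1)^{1-\theta}$. Lemma 9 now gives
$$\|V^{(n)}-\mathbf V\|_\infty\le(1+10Z)(n+1)^{-\theta}.$$
By Theorem 1(b), the limit $\mathbf V$ is the optimal average reward. As $\Lambda\ge1$, this proves (10). ∎

### 4.2 Constraints That Couple the Actions

Now let each state have a single constraint on the transition vectors of all its actions. Such models are called s-rectangular [9]. For each $i$, let $\mathcal D_i\subseteq\Delta^A$ be non-empty, compact and definable. Let $f_i:\mathcal D_i\to\mathbb R$ be $L_i$-Lipschitz, with $L_i\ge1$ and $\min f_i\le0$. For $\rho\in[0,1]^S$, put
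$$\mathcal C_i:=\{x\in\mathcal D_i:f_i(x)\le\rho_i\},\qquad\Lambda:=\prod_iL_i .$$

At state $i$, the controller picks $a$ and nature simultaneously picks $x=(x_a)_{a\in A}\in\mathcal C_i$. Both choices are then revealed, and the next state is drawn from $x_a$. The discounted value $\mathbf V_\alpha$ of this game is the fixed point of
$$(T_\alpha V)(i):=\max_\pi\min_{x\in\mathcal C_i}\sum_a\pi_a\,\Gamma_\alpha(i,a,x_a,V),\tag{11}$$
where $\pi$ ranges over probability vectors on $A$. With this operator, Algorithm 1 need not converge (Example 4).

A vector $\mathbf V$ is the *uniform value* if, for every $\epsilon>0$, there are a horizon $n_0$ and a strategy for each player with the following property. From any state $i$, over any horizon $n\ge n_0$ and against any opponent, the controller's strategy secures an expected average reward of at least $\mathbf V(i)-\epsilon$, and nature's strategy holds it to at most $\mathbf V(i)+\epsilon$. Strategies may be randomized and may depend on the history.

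We use the following form of the theorem of Mertens and Neyman [18], as in [10]. Consider a stochastic game with finitely many states, compact action sets, and continuous rewards and transitions. If its discounted value has bounded variation in the discount factor, then the limit of that value is the uniform value.

**Theorem 10.** *For almost every $\rho$, the game has a uniform value $\mathbf V$, and Algorithm 1 with the operator (11) converges to it. If the structure is polynomially bounded, then (10) holds with constants independent of the $f_i$.*

*Proof.* By the minimax theorem,
$$(T_\alpha V)(i)=\min_{x\in\operatorname{conv}\mathcal C_i}\max_a\Gamma_\alpha(i,a,x_a,V).$$
By Carathéodory's theorem, every point of $\operatorname{conv}\mathcal C_i$ is a convex combination of $p:=|S||A|+1$ points of $\mathcal C_i$. Let $\tilde{\mathcal D}_i$ be the compact definable set of tuples $\tilde x=(x^1,\dots,x^p,w)$, where $x^l\in\mathcal D_i$ and $w$ is a probability vector on $\{1,\dots,p\}$. Put
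$$\tilde f_i(\tilde x):=\max_lf_i(x^l),\qquad g_i(\alpha,\tilde x,y):=\max_a\sum_lw_l\,\Gamma_\alpha(i,a,x^l_a,y).$$
The function $\tilde f_i$ is $L_i$-Lipschitz and has minimum at most $0$. With these data, (5) is the equation $y=T_\alpha y$.

Apply Lemma 7 to each coordinate $y_i$, truncated to $[0,1]$. It shows that $\alpha\mapsto\mathbf V_\alpha$ has bounded variation for almost every $\rho$. Lemma 9 then gives convergence, and the Mertens–Neyman theorem identifies the limit as the uniform value. The bound (10) follows from the estimate on $Z$ in the proof of Theorem 8, which used only Lemmas 7 and 9. ∎

## 5 Conclusion

Blackwell optimal policies exist under arbitrary Lipschitz constraints on the transition vectors, provided the bounds avoid a null set. For almost all bounds, the iteration of [1] also converges when the constraints couple the actions. Both results come from one estimate on the expected variation of definable functions of the discounted values.

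Two questions remain. Example 2 shows that the bound on the expected number of switching points fails for Hölder constraints, but it does not rule out Blackwell optimal policies. We do not know whether they exist for almost all bounds when the constraints are merely continuous. Also, our constants $C$ and $\theta$ come from o-minimal finiteness theorems and are not explicit. It would be useful to know their best values in terms of $|S|$ and $|A|$ when every $\mathcal D_{i,a}$ is a face of the simplex.

## References

1. Tewari, A., Bartlett, P.L.: Bounded parameter Markov decision processes with average reward criterion. In: COLT 2007, LNAI 4539, pp. 263–277 (2007)
2. Givan, R., Leach, S., Dean, T.: Bounded-parameter Markov decision processes. Artificial Intelligence 122, 71–109 (2000)
3. Iyengar, G.N.: Robust dynamic programming. Mathematics of Operations Research 30, 257–280 (2005)
4. Nilim, A., El Ghaoui, L.: Robust control of Markov decision processes with uncertain transition matrices. Operations Research 53, 780–798 (2005)
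5. Goyal, V., Grand-Clément, J.: Robust Markov decision process: beyond rectangularity. arXiv:1811.00215
6. Wang, Y., Velasquez, A., Atia, G., Prater-Bennette, A., Zou, S.: Robust average-reward Markov decision processes. arXiv:2301.00858
7. Grand-Clément, J., Petrik, M., Vieille, N.: Beyond discounted returns: robust Markov decision processes with average and Blackwell optimality. arXiv:2312.03618
8. Wang, Y., Atia, G.: Vector Bellman theory for multichain robust average-reward Markov decision processes. arXiv:2609.28792
9. Wiesemann, W., Kuhn, D., Rustem, B.: Robust Markov decision processes. Mathematics of Operations Research 38, 153–183 (2013)
10. Bolte, J., Gaubert, S., Vigeral, G.: Definable zero-sum stochastic games. Mathematics of Operations Research 40, 171–191 (2015)
11. Vigeral, G.: A zero-sum stochastic game with compact action sets and no asymptotic value. Dynamic Games and Applications 3, 172–186 (2013)
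12. Sorin, S., Vigeral, G.: Reversibility and oscillations in zero-sum discounted stochastic games. Journal of Dynamics and Games 2, 103–115 (2015)
13. Kurdyka, K.: On gradients of functions definable in o-minimal structures. Annales de l'Institut Fourier 48, 769–783 (1998)
14. Daniilidis, A., Drusvyatskiy, D.: Sweeping by a tame process. arXiv:1412.8581
15. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)
16. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Mathematical Journal 84, 497–540 (1996)
17. Neyman, A.: Stochastic games and nonexpansive maps. In: Stochastic Games and Applications, pp. 397–415. Kluwer (2003)
18. Mertens, J.-F., Neyman, A.: Stochastic games. International Journal of Game Theory 10, 53–66 (1981)
19. Ziliotto, B.: A Tauberian theorem for nonexpansive operators and applications to zero-sum stochastic games. arXiv:1501.06525

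## Appendix

### Proofs of Lemmas 2 and 3

*Proof (of Lemma 2).* By (O5), some $B$ bounds the number of connected components of every fibre $\zeta_c^{-1}(u)$. Fix $c$, and let $U'$ be the open set given by (O3) for $\zeta_c$. Let $U''\subseteq U'$ be the set where $J\zeta_c>0$. The area formula gives
$$\int_XJ\zeta_c=\int_{[0,1]^d}\#\big(X\cap U''\cap\zeta_c^{-1}(u)\big)\,du .$$
By the inverse function theorem, each point of $U''$ is isolated in its fibre. So the integrand is at most $B$, and it vanishes outside $\zeta_c(X)$. This proves the upper bound.

The image of $\mathbb R^d\setminus U'$ is null by (O3), and the image of $U'\setminus U''$ is null by the area formula. Hence the integrand is at least $1$ almost everywhere on $\zeta_c(X)$. This proves the lower bound. ∎

*Proof (of Lemma 3).* The lower bound is immediate. For the upper bound, take $s>\operatorname{wd}(E_c)$, and let $v_1,\dots,v_d$ be the standard basis. Put $E^0:=E_c$ and
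$$E^j:=\{x:x+[0,s]v_j\subseteq E^{j-1}\}\qquad(1\le j\le d).$$
Then $E^d=\emptyset$, since $E_c$ contains no cube of side $s$.

By (O5), every line parallel to $v_j$ meets $E^{j-1}$ in at most $b$ intervals or points, where $b$ does not depend on $c$, $s$, $j$ or the line. Passing to $E^j$ removes length at most $s$ from each of them. By Fubini's theorem, $\operatorname{vol}(E^{j-1}\setminus E^j)\le bs$. Therefore $\operatorname{vol}E_c\le dbs$, and we let $s\downarrow\operatorname{wd}(E_c)$. ∎

### Examples

In these examples, $\lambda:=1-\alpha$ and rewards depend only on the current state. Example 1 uses the oscillation mechanism of the counterexample in [7]. Example 4 is a variant of the constructions in [11,12].

**Example 1 (exceptional bounds).** There are states $0,1,2,3$, with rewards $0,0,1,1$. States $1$ and $2$ are absorbing, and state $3$ moves to state $1$. The values of states $1,2,3$ are therefore $0,1,\lambda$. State $0$ has two actions $a,b$, whose transition vectors are supported on $\{1,2,3\}$. In the coordinates $x=(q_2-\frac13,\,q_3-\frac13)$, such a vector gives state $0$ the value
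$$\alpha\Big(\frac{1+\lambda}3+x_1+\lambda x_2\Big).$$

For $j\ge1$, let $u_j$ be the Euclidean unit vector in the direction $(1,2^{-j})$. Let $f_{0,a}$ be the norm of $x$ whose unit ball is the closed convex hull of $\{\pm u_j:j\text{ even}\}$. Define $f_{0,b}$ in the same way with odd $j$. Balls of radius at most $1/5$ lie inside the simplex.

At $\lambda=2^{-j}$, the maximum of $x_1+\lambda x_2$ equals $\sqrt{1+\lambda^2}$ on the unit ball with the parity of $j$, and it is strictly smaller on the other one. So whenever $\rho_{0,a}=\rho_{0,b}\in(0,1/5]$, the unique optimal action alternates with $j$ under either criterion. No Blackwell optimal policy exists.

**Example 2 (Hölder constraints).** Keep the states of Example 1 and use the pessimistic criterion. Let $\mathcal D_{0,a}=\mathcal D_{0,b}$ be the disc $|x|\le1/5$, and let $f_{0,b}=0$. For $\alpha>0$, the unique worst point of the disc is
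$$x(\lambda)=-\frac{(1,\lambda)}{5\sqrt{1+\lambda^2}} .$$
It moves with $\lambda$, so no single MDP is worst for action $b$ on an interval of discount factors.

Let $f_{0,a}(x):=h(x_2)$, where $h(t)=\sum_{j\ge0}2^{-j}\operatorname{dist}(2^jt,\mathbb Z)$ is the Takagi function. This function takes values in $[0,1]$, vanishes at $0$, and is Hölder of every order below $1$. It is nowhere differentiable, so it has infinite variation on every interval.

For $\alpha>0$, action $b$ is optimal exactly when $h(x_2(\lambda))\le\rho_{0,a}$, and $x_2(\lambda)$ is strictly monotone. Only countably many levels are values of local extrema of $h$. For any other level $\rho_{0,a}$, every solution $\lambda\in(0,1)$ of $h(x_2(\lambda))=\rho_{0,a}$ gives a switching point. By Banach's indicatrix theorem, the expected number of solutions is the variation of $h(x_2(\cdot))$, which is infinite.

**Example 3 (slow convergence).** There is one action. A state with reward $1$ moves to an absorbing state of reward $0$ with probability $x$, moves to an absorbing state of reward $1$ with probability $x/\ln(1/x)$, and otherwise stays put. Nature chooses $x\in[0,1/4]$, with both probabilities zero at $x=0$. Letting $x\downarrow0$ shows that $\mathbf V^{\rm pes}=0$ at this state.

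The quantity $(n+1)V^{(n)}$ is the least expected total reward over $n$ steps. Fix $n\ge2$ and a strategy of nature, and let $p$ be the probability of absorption at reward $0$ within $n$ steps. Steps with $x\le n^{-2}$ contribute at most $1/n$ to $p$. At every other step, absorption at reward $0$ is at most $2\ln n$ times as likely as absorption at reward $1$. Hence $p\le1/n+2(1-p)\ln n$. The expected total reward is at least $n(1-p)$, so
$$V^{(n)}\ge\frac{n-1}{(n+1)(1+2\ln n)} .$$

**Example 4 (no convergence with coupled actions).** There are states $0,1,2,3$, with rewards $0,1,1,0$. States $0$ and $1$ are absorbing. At state $2$, both actions lead to state $3$ with probability $x$, to state $1$ with probability $x^2$, and otherwise back to state $2$. Here $x\in[0,1/2]$ is constrained by
$$\operatorname{dist}(x,X)\le\rho_2,\qquad X:=\{0\}\cup\{4^{-j}:j\ge1\}.$$
At state $3$, nature has two choices. Under the first, actions $a,b$ lead to states $3,2$ respectively. Under the second, they lead to states $2,0$.

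Take $\rho_2=0$ and $\alpha>0$, and write $u=\mathbf V_\alpha(2)$ and $v=\mathbf V_\alpha(3)$. Nature's second choice shows that $v\le\alpha u<u$. The matrix game at state $3$ is then fully mixed, and $v=\alpha u^2/(2u-v)$. Thus $v=(1-\sqrt\lambda)u$. The equation at state $2$ becomes
$$u=\lambda+\alpha\min_{x\in X}\big(u-x\sqrt\lambda\,u+x^2(1-u)\big),$$
which rearranges to
$$\frac u{1-u}=\min_{x\in X\setminus\{0\}}\Big(\frac{\sqrt\lambda}{\alpha x}+\frac x{\sqrt\lambda}\Big).$$
The right side tends to $2$ along $\sqrt\lambda=4^{-j}$, and to $5/2$ along $\sqrt\lambda=2\cdot4^{-j}$. So $\mathbf V_\alpha$ has no limit.

In a game with finitely many states, compact action sets and continuous data, the $n$-stage average values converge if and only if the discounted values do [19, Proposition 3.1]. Since $V^{(n)}$ is $n/(n+1)$ times the $n$-stage average value, Algorithm 1 does not converge at $\rho_2=0$.
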